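# Low-Order Partial Correlation Graphs from Heavy-Tailed Data: Sharp Rates for Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphs built from partial correlations of low order describe the dependence among many variables when observations are few. Wille and Bühlmann studied the case of one conditioning variable. Assuming $q$ moments for each of $p$ variables, they gave the condition $p=o(n^{q/8})$ for uniform consistency from $n$ observations.

We determine the exact rates under the same moment assumption, for all $q>2$ and any number $m$ of conditioning variables. For fixed $q$, the minimax error for estimating all partial correlations of order at most $m$ is, as long as it stays below one, of order
$$\Big(\frac{m^{q/(q-2)}\log(ep/m)}{n}\Big)^{\min(1/2,\,1-2/q)}.$$
It is attained by clipping a few observations of each variable, without knowledge of $q$. The same quantity is the smallest edge strength that can be detected in the associated graph.

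We also find the worst-case error of the ordinary sample partial correlations. They are uniformly consistent if and only if $p=o((n/m)^{q/2-1})$. No sparsity is assumed, and all bounds match without logarithmic gaps.

## Introduction

Graphical models represent dependence by a network. When the number of variables $p$ exceeds the sample size $n$, as it does for gene expression data, one cannot condition on all remaining variables without further assumptions. A common remedy is to condition on a few at a time.

Wille & Bühlmann (2006) analyzed the resulting 0-1 graph, in which at most one variable is conditioned on. Their Propositions 5 and 6 assert that its coefficients, and hence the graph, are estimated consistently if each variable has $q=4s$ moments and $p=o(n^{s/2})$. They remark that larger conditioning sets would need a stronger restriction, which they leave unspecified. Graphs of higher order were studied by Castelo & Roverato (2006) and Malouche (2009). For Gaussian data, Kalisch & Bühlmann (2007) proved uniform consistency when the order $m$ grows.

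Outside the Gaussian case, three lines of work are relevant. Entrywise robust covariance estimators (Avella-Medina *et al.*, 2018; Ke *et al.*, 2019) allow $\log p=o(n)$ for fixed $m$. For growing $m$, their entrywise bounds require $m^2\log p=o(n)$ for every $q\ge4$. Bounds that are uniform over submatrices depend better on $m$, but assume tails of exponential type (Kuchibhotla *et al.*, 2018; Kuchibhotla & Chakrabortty, 2022). The first of these two papers raises the heavy-tailed case and leaves it open. Finally, estimators such as that of Mendelson & Zhivotovskiy (2020) assume a moment equivalence for all linear combinations, which is much stronger than a moment bound for each variable.

For bounded variables, the problem is related to the restricted isometry property (Rudelson & Vershynin, 2008; Bourgain, 2014; Haviv & Regev, 2017; Brugiapaglia *et al.*, 2021). Burstein *et al.* (2026) recently saved a further logarithm for Fourier and Hadamard matrices, and Błasiok *et al.* (2019) gave a lower bound for Hadamard matrices.

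Here we keep the coordinatewise moment assumption and obtain matching upper and lower bounds for every $m$ and $q>2$. We first define the graphs and give an example. We then describe the estimator and state the results. The proofs are in the Appendix.

## Partial correlation graphs of order $m$

Let $\mathbf X=(X_1,\dots,X_p)$ have covariance matrix $\Sigma$. For a set $S$ not containing $i$ or $j$, let $\omega_{ij|S}$ be the correlation between the residuals of $X_i$ and $X_j$ after linear regression on $\mathbf X_S$ and a constant.

**Definition 1** ***(Graph of order $m$)*** *Put $\phi_{ij}=\min_{|S|\le m}|\omega_{ij|S}|$. The graph $G_m$ consists of the pairs with $\phi_{ij}>0$, and $G_m(\kappa)$ of the pairs with $\phi_{ij}\ge\kappa$.*

Thus $G_1$ is the 0-1 graph. For Gaussian data, a missing edge is a conditional independence. In general it is a statement about linear dependence only.

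Throughout, $m\ge1$, $k=m+2$, $p\ge2k$ and $2<q<\infty$. Let $\mathcal P$ be the class of distributions satisfying

(A1) $\mathbb E|X_j|^q\le K^q$ for all $j$,

(A2) every principal submatrix of $\Sigma$ of size $m+1$ has smallest eigenvalue at least $\lambda$.

For $m=1$ these are the assumptions (A1) and (A2) of Wille and Bühlmann. We fix $K\ge3$ and $0<\lambda\le1/2$, which is no restriction for upper bounds.

## An example

*Example 1:* Let $Y,Z_0,\dots,Z_k$ be independent random signs, and let $B$ be an independent Bernoulli variable with mean $\pi$. With $S=\{3,\dots,k\}$, put
$$X_1=Y+Z_1,\qquad X_2=Y+Z_2,\qquad X_l=Y/\sqrt m+Z_l+LBZ_0\quad(l\in S).$$
The covariance matrix $\Sigma(t)\succeq I$ depends only on $t=mL^2\pi$. For $u=m^{-1/2}(1,\dots,1)^T$, its block on $S$ is $I+(1+t)uu^T$, and $X_1$ and $X_2$ both have covariance $u$ with $\mathbf X_S$. Hence
$$\omega_{12|S}=\omega(t)=\frac{1+t}{3+2t}.\tag{1}$$

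Assumption (A1) permits $L=\pi^{-1/q}$. An event of probability $\pi=m^{-q/(q-2)}$ then moves the partial correlation from $1/3$ to $2/5$. This explains the power of $m$ in the results below.

## Estimation from data

The data $\mathbf X_1,\dots,\mathbf X_n$ are i.i.d., with entries $X_{rj}$. Clipping $x$ at level $\tau$ means replacing it by $\operatorname{sign}(x)\min(|x|,\tau)$. A sample partial correlation that is undefined is set to zero. Put
$$h=\log(ep/k),\qquad H=\lceil4h\rceil .$$

**Estimation algorithm**

1. For each $j$, clip the observations of $X_j$ at $\hat\tau_j$, the $H$-th largest of $|X_{1j}|,\dots,|X_{nj}|$. Skip this step if $H>n$.
2. Compute the sample partial correlations $\omega^*_{ij|S}$, $|S|\le m$, of the clipped data.
3. Given $\kappa>0$, let $G^*$ consist of the pairs with $\min_{|S|\le m}|\omega^*_{ij|S}|>\kappa/2$.

The algorithm does not use $q$, $K$ or $\lambda$. We write $\hat\omega_{ij|S}$ for the sample partial correlations of the unclipped data.

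## Sharp rates for a large number of variables

For an estimator $\bar\omega$, let
$$\operatorname{err}(\bar\omega)=\max_{i\ne j,\ |S|\le m}|\bar\omega_{ij|S}-\omega_{ij|S}|.$$
Define
$$\varepsilon_n=\Big(\frac{\bar q\,k^{q/(q-2)}\,h}{n}\Big)^{\beta},\qquad \bar q=\min(q,\,4+\log k),\qquad \beta=\min\Big(\frac12,\,1-\frac2q\Big).\tag{2}$$
A graph estimate $\bar G$ is called *$\kappa$-correct* if $G_m(\kappa)\subseteq\bar G\subseteq G_m$. If every edge has $\phi_{ij}\ge\kappa$, this means $\bar G=G_m$. For $m=1$, that condition is implied by assumption (A3) of Wille and Bühlmann, which bounds all nonzero marginal and partial correlations away from zero.

The next two propositions form our main result. Their constants do not depend on $n$, $p$, $m$ or $q$.

**Proposition 1** *There is a constant $C$, depending only on $K^2/\lambda$, such that for every distribution in $\mathcal P$ and every $\kappa>0$,*
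$$\mathbb E\operatorname{err}(\omega^*)\le C\varepsilon_n,\qquad \mathbb P[G^*\text{ is $\kappa$-correct}]\ge1-2C\varepsilon_n/\kappa .$$

**Proposition 2** *There is an absolute constant $c>0$ such that, with $\kappa=c\min(1,\varepsilon_n)$, all estimators $\bar G$ and $\bar\omega$ satisfy*
$$\inf_{\mathcal P}\mathbb P[\bar G\text{ is $\kappa$-correct}]\le2/3,\qquad \sup_{\mathcal P}\mathbb E\operatorname{err}(\bar\omega)\ge\kappa/6 .$$

For fixed $m$, the order in Proposition 1 is that of known entrywise estimators. The same is true for $q\le4$, apart from the replacement of $\log p$ by $h$. For $q>4$ and growing $m$, the required sample size drops from $m^2\log p$ to $m^{q/(q-2)}\log(ep/m)$.

Clipping and then applying the bounds for bounded variables is not enough to obtain (2). It balances a bias $k\tau^{2-q}$ against a fluctuation of at least $\tau\sqrt{kh/n}$. This gives the smaller exponent $(q-2)/(2q-2)$ in place of $\beta$, with additional logarithms. At the other end, for $q\ge4+\log k$, formula (2) gives the sample size $k\log k\,\log(ep/k)$ familiar from the restricted isometry problem. We make no claim of novelty for bounded variables.

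The estimator of Wille and Bühlmann pays one additional term.

**Proposition 3** *Let $\zeta_n=p^{2/q}(k/n)^{1-2/q}$. There are constants $c,C>0$, depending only on $q$, $K$ and $\lambda$, such that*
$$c\min(1,\varepsilon_n+\zeta_n)\le\sup_{\mathcal P}\mathbb E\operatorname{err}(\hat\omega)\le C\min(1,\varepsilon_n+\zeta_n).$$

For fixed $m$, the upper bound can also be derived from the inequality of Fuk & Nagaev (1971). Since $k^{q/(q-2)}h/n\le C_q\zeta_n^{q/(q-2)}$, the condition $\zeta_n\to0$ implies $\varepsilon_n\to0$. We therefore obtain the following.

**Corollary 1** *Fix $q$, $K$ and $\lambda$, and let $p$ and $m$ depend on $n$.*

*(i) An estimator with $\operatorname{err}\to0$ in probability, uniformly over $\mathcal P$, exists if and only if $m^{q/(q-2)}\log(ep/m)=o(n)$. In that case $\omega^*$ is such an estimator.*

*(ii) The sample partial correlations have this property if and only if $p=o((n/m)^{q/2-1})$.*

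For $m=1$ and $q=4s$, the exact condition for the sample partial correlations is $p=o(n^{2s-1})$. This range is larger than $p=o(n^{s/2})$ for all $s>2/3$. For $1/2<s<2/3$ it is smaller, so Proposition 5 of Wille and Bühlmann does not hold there as stated. Their application of Rosenthal's inequality needs $s\ge1$. The conditions for $m=1$ compare as follows.

| | $q=4$ | $q=8$ | $q=16$ |
|---|---|---|---|
| Wille and Bühlmann | $p=o(n^{1/2})$ | $p=o(n)$ | $p=o(n^2)$ |
| Same estimator, exact | $p=o(n)$ | $p=o(n^3)$ | $p=o(n^7)$ |
| Best estimator, exact | $\log p=o(n)$ | $\log p=o(n)$ | $\log p=o(n)$ |

## Conclusions

With $q$ moments per variable, conditioning on $m$ variables costs a factor $m^{q/(q-2)}$ in sample size. The dimension enters logarithmically after clipping, and polynomially without it.

These are worst-case statements over $\mathcal P$, and subclasses such as the Gaussian distributions can be easier. For $m\le2$, the distributions in our lower bound have no edges weaker than $\kappa$, so the bound applies to exact recovery under that restriction. For $m\ge3$ they may have weaker edges, and the bound concerns $\kappa$-correct recovery. We have not addressed the cost of enumerating the conditioning sets.

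## Appendix

We write $\mathrm{KL}$ for relative entropy and use the variational inequality
$$\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F.\tag{3}$$

The main step is Lemma 2. It builds on Maurey's sampling argument (Pisier, 1981) and on the decomposition by levels of Bourgain (2014) and Haviv & Regev (2017). Approximation by multiplicative updates was used for covering numbers by Zhang (2002) and, as entropic descent, for restricted isometries by Burstein *et al.* (2026). To treat unbounded entries we add a sampled envelope and a randomized update. To avoid a loss in the rate we use an unbiased expansion of the square.

In Lemmas 1 and 2, $q\ge4$ and $h\ge1$ are arbitrary, $C$ denotes absolute constants, and $(a_{ij})$ is a fixed real matrix with $n$ rows. For a probability vector $w$ on the columns, put
$$f_w(i)=\sum_jw_ja_{ij},\qquad M_w(i)=\sum_jw_j|a_{ij}|^q .$$
Let $u_0$ be the uniform probability vector. In these two lemmas, norms $\|\cdot\|_t$ average over a uniform row $i$ and over all other randomness. Set $\eta_\ell=2^{-\ell}$ and $\delta_\ell=3\eta_\ell^{1-4/(3q)}$.

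**Lemma 1** *There are laws $Q_\ell$, $\ell\ge1$, on countable sets of messages, and rules that turn the $\ell$-th message into a function $g_\ell$ on the rows, with the following property. For every $w$ with $\mathrm{KL}(w\|u_0)\le h$ and $\|M_w\|_1\le1$, there is a random sequence of messages, each extending the previous one, with laws $P_{w,\ell}$ such that*
$$\|f_w-g_\ell\|_q\le\delta_\ell,\qquad\sum_{\ell\ge1}\eta_\ell^2\,\mathrm{KL}(P_{w,\ell}\|Q_\ell)\le Cqh .$$

**Proof of Lemma 1:** We maintain a probability vector $u$, starting from $u_0$ and carried from one stage to the next. In stage $\ell$, write $\eta=\eta_\ell$. Draw and record $r_\ell=\lceil q\eta^{-4/3}\rceil$ independent columns with law $w$. Let $A_i$ be the maximum of $|a_{ij}|$ over these columns. Let $b_{ij}$ be $a_{ij}/A_i$ clipped at 1, with $b_{ij}=0$ if $A_i=0$. Let $\nu$ be the probability vector proportional to $(A_i^q)$, or uniform if all $A_i$ vanish.

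Now repeat the following step. Compute
$$e_i=\sum_j(w_j-u_j)b_{ij},\qquad Z=\sum_i\nu_i\cosh(qe_i/\eta).$$

- If $Z\le e^q$, record "stop", put $g_\ell(i)=A_i\sum_ju_jb_{ij}$, and end the stage.
- Otherwise draw and record $(i,s)$, $s=\pm1$, with probability $\rho(i,s)=\nu_i\exp(sqe_i/\eta)/(2Z)$. Replace $u$ by the probability vector proportional to $(u_j\exp(s\eta b_{ij}))_j$.

The $\ell$-th message is the record of the first $\ell$ stages. It determines $g_\ell$ without reference to $w$. Under $Q_\ell$, columns are uniform, and each step records "stop" with probability $1/2$ and $(i,s)$ with probability $\nu_i/4$.

*Relative entropy.* Given the past, an update contributes the relative entropy
$$J=\log2+(q/\eta)\,\mathbb E_\rho[se_i]-\log Z\ge0 .$$
By Hoeffding's lemma, it decreases $\mathrm{KL}(w\|u)$ by at least $s\eta e_i-\eta^2/2$. As $\log Z>q$, the conditional expected decrease is at least
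$$\frac{\eta^2}{q}\Big(J+\frac q2-\log2\Big)\ge\frac{\eta^2}{q}(J+1).$$
The quantity $\mathrm{KL}(w\|u)$ is nonnegative and is initially at most $h$. Summing over finitely many steps and passing to the limit gives
$$\mathbb E\sum_{\text{updates}}\eta^2(J+1)\le qh .$$
In particular, each stage has finite expected length.

The columns and the stop symbol of stage $\ell$ contribute at most $r_\ell h+\log2$, and $\sum_\ell\eta_\ell^2(r_\ell h+\log2)\le Cqh$. The chain rule for relative entropy and the identity $\sum_{\ell\ge t}\eta_\ell^2=\frac43\eta_t^2$ prove the second assertion.

*Approximation.* At the end of the stage,
$$f_w(i)-g_\ell(i)=A_ie_i+\sum_jw_j(a_{ij}-A_ib_{ij}).\tag{4}$$
Since $|x|^q\le2e^{-q}\cosh(qx)$, the stopping rule gives $\sum_i\nu_i|e_i|^q\le2\eta^q$. Also $\|A\|_q^q\le r_\ell$. The first term of (4) therefore has $L_q$ norm at most $(2r_\ell)^{1/q}\eta\le2\eta^{1-4/(3q)}$.

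By Hölder's inequality, the second term is at most $M_w(i)^{1/q}U_i^{1-1/q}$ in absolute value, where $U_i=w\{j:|a_{ij}|>A_i\}$. As $A_i$ is a maximum of $r_\ell$ independent draws, $\mathbb P[U_i>t]\le(1-t)^{r_\ell}$ for $0\le t\le1$. Hence $\mathbb EU_i^{q-1}\le\Gamma(q)r_\ell^{1-q}\le(q/r_\ell)^{q-1}$. The second term thus has norm at most $(q/r_\ell)^{1-1/q}\le\eta$. □

**Lemma 2** *Let $W$ be a set of probability vectors with $\mathrm{KL}(w\|u_0)\le h$, $\|M_w\|_1\le B^q$ and $\|f_w\|_2\le\sigma$. Put $\theta=(q-4)/(q-2)$. For independent random signs $\xi_i$,*
$$\mathbb E\sup_{w\in W}\Big|\frac1n\sum_i\xi_if_w(i)^2\Big|\le C\sqrt{\frac{qh}{n}}\;B^{2-\theta}\sigma^\theta .$$

**Proof of Lemma 2:** We may take $B=1$ and $\sigma>0$. For each $\xi$, choose $w=w(\xi)$ attaining at least half the supremum, and write $f=f_w$. Given $\xi$, generate the messages of Lemma 1. Put $g_0=0$, so that $\|f-g_0\|_q\le\delta_0$.

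*Levels.* Define $t_\ell$ by $t_\ell^{q-2}\sigma^2=(4\delta_\ell)^q$. Then $t_\ell\to0$ and $t_{\ell-1}\le4t_\ell$. Let $I_\ell$ be the set of rows $i$ for which $\ell$ is the first index with $|g_\ell(i)|>t_\ell$. Since $g_\ell\to f$ almost surely, every row with $f(i)\ne0$ lies in exactly one $I_\ell$.

Put $\pi_\ell=\|1_{I_\ell}\|_1$ and $x_\ell=\pi_\ell t_\ell^2/\sigma^2$. On $I_\ell$, either $|f|$ or $|f-g_\ell|$ exceeds $t_\ell/2$. Markov's inequality gives
$$x_\ell\le4\sigma^{-2}\|f1_{I_\ell}\|_2^2+2^{-q}\le5 .\tag{5}$$
On $I_\ell$ we also have $|f|\le t_{\ell-1}+|f-g_{\ell-1}|$. Since $t_\ell\pi_\ell^{1/q}=4\delta_\ell x_\ell^{1/q}$, it follows that
$$\|f1_{I_\ell}\|_q\le C\delta_\ell .\tag{6}$$

*An unbiased expansion.* Given $\xi$, let $g'_\ell$ and $g''_\ell$ each be the average of $\eta_\ell^{-2}$ new independent columns with law $w$. Put $z_\ell=1_{I_\ell}g'_\ell g''_\ell$. Then
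$$f(i)^2=\sum_{\ell\ge1}\mathbb E[z_\ell(i)\mid\xi].\tag{7}$$
Each of the two averages has conditional second moment at most $f^2+\eta_\ell^2M_w^{2/q}$. By Hölder's inequality and (6),
$$\|z_\ell\|_2\le\pi_\ell^{1/2-2/q}\big(\|f1_{I_\ell}\|_q^2+\eta_\ell^2\big)\le C\sigma^\theta\delta_\ell^{2-\theta}x_\ell^{1/2-2/q}.\tag{8}$$
The last step uses $\pi_\ell=x_\ell(\sigma/(4\delta_\ell))^{2q/(q-2)}$.

The vector $z_\ell$ is determined by the $\ell$-th message and the new columns. Given $\xi$, their law has relative entropy at most $\mathrm{KL}(P_{w,\ell}\|Q_\ell)+2h\eta_\ell^{-2}$ with respect to a law that does not depend on $\xi$. For a fixed vector $z$ of Euclidean length $|z|$, we have $\mathbb E\exp(\langle\xi,z\rangle^2/(4|z|^2))\le\sqrt2$, with $0/0=0$. Apply (3) to the joint law and then the Cauchy–Schwarz inequality. This gives
$$\mathbb E|\langle\xi,z_\ell\rangle|\le2\sqrt n\,\|z_\ell\|_2\,\eta_\ell^{-1}D_\ell^{1/2},\qquad D_\ell=\eta_\ell^2\,\mathbb E\,\mathrm{KL}(P_{w,\ell}\|Q_\ell)+3h .\tag{9}$$

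*Summation.* Put $\gamma_\ell=\eta_\ell^{2/(3(q-2))}$. Then $\delta_\ell^{2-\theta}/\eta_\ell\le9\gamma_\ell$ and $\sum_\ell\gamma_\ell\le Cq$. By (7)–(9), the expectation in the lemma is at most $C\sigma^\theta n^{-1/2}$ times
$$\sum_\ell\gamma_\ell D_\ell^{1/2}x_\ell^{1/2-2/q}\le\Big(\sum_\ell\gamma_\ell D_\ell\Big)^{1/2}\Big(\sum_\ell\gamma_\ell x_\ell\Big)^{1/2-2/q}\Big(\sum_\ell\gamma_\ell\Big)^{2/q}.$$
The first sum on the right is at most $Cqh$ by Lemma 1. The second is at most $4+Cq2^{-q}$, by (5) and the disjointness of the $I_\ell$. The last factor is at most $(Cq)^{2/q}$, which is bounded. □

We return to the notation of the main text. For the upper bounds, divide all variables by $K$, so that $K=1$ and $\lambda\le1$. Constants may now depend on $\lambda$. Append $p$ coordinates equal to 1 to $\mathbf X$ and to each observation. Put $\sigma^2=\lambda/(10k)$ and
$$T=\big\{v\in\mathbb R^{2p}:\ |\operatorname{supp}v|\le2k,\ \ |v|^2\le1/(2k),\ \ \mathbb E\langle v,\mathbf X\rangle^2\le\sigma^2\big\}.$$
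For $v\in T$ we have $\sum_j|v_j|\le1$ and
$$\sum_j|v_jy_j|\le\Big(\frac1{2k}\sum_j|y_j|^t\Big)^{1/t}\qquad(t\ge2).\tag{10}$$
Let $P_n$ denote the average over observations. For any version $\mathbf Y$ of the data, clipped or not, put
$$\Delta(\mathbf Y)=\sup_{v\in T}\big|P_n\langle v,\mathbf Y\rangle^2-\mathbb E\langle v,\mathbf X\rangle^2\big|.$$

**Lemma 3** *The sample partial correlations of $\mathbf Y$ have error at most $16\Delta(\mathbf Y)/\sigma^2$. Also, corresponding partial correlations of two matrices $\Sigma\succeq I$ and $\Sigma'\succeq0$ differ by at most $16\|\Sigma'-\Sigma\|_{\rm op}$.*

**Proof of Lemma 3:** Fix $i,j,S$. Let $V$ be the space of affine functions of $x_S$, with the population $L_2$ inner product. Let $r_i,r_j$ be the residuals of $x_i,x_j$ on $V$, scaled to norm one.

Consider $r_i$, $r_j$ or a member of the unit ball of $V$, and write it as $c+\langle b,x\rangle$. By (A2), $|b|^2\le1/\lambda$, and hence $|c|\le2\sqrt{k/\lambda}$. Spread $c$ equally over $k$ fixed appended coordinates. The coefficient vector then has squared length at most $5/\lambda$. For any two such functions $f,g$, the coefficients of $\sigma(f\pm g)/2$ therefore lie in $T$. By polarization, the empirical and population inner products of $f$ and $g$ differ by at most $2\delta$, where $\delta=\Delta(\mathbf Y)/\sigma^2$.

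Suppose $\delta\le1/8$. The empirical Gram matrix of an orthonormal basis of $V$ is then at least $I/2$. Regressing out $V$ changes the empirical inner products of $r_i,r_j$ by at most $2(2\delta)^2\le\delta$. The resulting variances are within $3\delta$ of 1, and the covariance is within $3\delta$ of $\omega_{ij|S}$. The error is thus at most $6\delta/(1-3\delta)\le16\delta$. If $\delta>1/8$, the error is at most $2\le16\delta$.

The second assertion follows by the same computation for linear functions, with $\delta=\|\Sigma'-\Sigma\|_{\rm op}$. □

**Lemma 4** *Suppose $\varepsilon_n\le1$, and let $\tilde{\mathbf X}$ be the data clipped at $\tau=(n/h)^{1/q}$. Then $\mathbb E\Delta(\tilde{\mathbf X})\le C\sigma^2\varepsilon_n$.*

**Proof of Lemma 4:** The assumption implies $n\ge6h>H$ and
$$k(h/n)^{1-2/q}\le\varepsilon_n .\tag{11}$$
In particular $\tau\ge1$, so the appended coordinates are unchanged. Clipping changes $\mathbb EX_jX_l$ by at most
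$$\tau^{2-q}\,\mathbb E\max(|X_j|,|X_l|)^q\le2(h/n)^{1-2/q}.$$
By (11), this contributes at most $C\sigma^2\varepsilon_n$ to $\Delta=\Delta(\tilde{\mathbf X})$. Symmetrization gives
$$\mathbb E\Delta\le C\sigma^2\varepsilon_n+2\,\mathbb E\sup_{v\in T}\Big|\frac1n\sum_r\xi_r\langle v,\tilde{\mathbf X}_r\rangle^2\Big|.\tag{12}$$

Take as columns the $2p$ clipped variables and their negatives. Represent $v\in T$ by the probability vector $w_{j,\pm}=v_j^\pm+(1-\sum_l|v_l|)/(4p)$. Then $f_w(r)=\langle v,\tilde{\mathbf X}_r\rangle$, $P_nf_w^2\le\sigma^2+\Delta$, and
$$\mathrm{KL}(w\|u_0)\le\log(4p|w|^2)\le\log(6p/k)\le2h .$$

Let $B^q$ be the supremum of $\sum_{j,\pm}w_{j,\pm}P_n|\tilde X_j|^q$ over these $w$. Since $h|\tilde X_j|^q/n\le1$, we have $\mathbb E\exp(hP_n|\tilde X_j|^q)\le e^{(e-1)h}$. By (3) and Jensen's inequality, $\mathbb EB^q\le2+(e-1)\le4$.

If $q<4$, apply Lemma 2 given the data, with exponent 4 and fourth moment bound $\tau^{4-q}B^q$. The last term in (12) is at most $C\sqrt{h/n}\,\tau^{2-q/2}=C(h/n)^{1-2/q}$, and (11) finishes the proof.

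If $q\ge4$, apply Lemma 2 with exponent $\bar q\le q$ and $\theta=(\bar q-4)/(\bar q-2)$. The same $B$ is admissible by Jensen's inequality. For $y=\mathbb E\Delta/\sigma^2<\infty$, Hölder's inequality yields
$$y\le C\varepsilon_n+C\sqrt{\bar qh/n}\;\sigma^{\theta-2}(1+y)^{\theta/2}.$$
By the definition of $\bar q$,
$$\sigma^{\theta-2}\le(10/\lambda)\,k^{1/2+1/(\bar q-2)}\le(10e/\lambda)\,k^{q/(2(q-2))}.$$
Thus $y\le C\varepsilon_n(1+y)^{1/2}$. As $\varepsilon_n\le1$, this gives $y\le C'\varepsilon_n$. □

**Proof of Proposition 1:** The error is at most 2, so we may assume $\varepsilon_n\le1$. Let $\mathbf X^*$ be the data after step 1. Put
$$\tau_j=\max(\tau,\hat\tau_j),\qquad N_j=H+\#\{r:|X_{rj}|>\tau\}.$$
The $j$-th columns of $\mathbf X^*$ and $\tilde{\mathbf X}$ are bounded by $\tau_j$. They differ in at most $N_j$ places, each time by at most $\tau_j$. Hence
$$\Delta(\mathbf X^*)\le\Delta(\tilde{\mathbf X})+\frac2n\sup_{v\in T}\Big(\sum_j|v_j|\tau_j\Big)\Big(\sum_j|v_j|N_j\tau_j\Big).\tag{13}$$

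For $t\ge1$,
$$\mathbb P[\tau_j>t\tau]\le\binom nH(t^{-q}h/n)^H\le t^{-2H},$$
so $\mathbb E\tau_j^H\le2\tau^H$. Also, $N_j-H$ is binomial with mean at most $h$. Therefore $\mathbb Ee^{N_j}\le e^{2H}$ and $\mathbb EN_j^H\le(eH)^H$.

Apply (10) with $t=H/2\ge2$, for which $(p/k)^{1/t}\le e$. The suprema of the two sums in (13) have $L_t$ norms at most $C\tau$ and $CH\tau$. The last term of (13) thus has expectation at most $CH\tau^2/n\le C(h/n)^{1-2/q}$. Lemmas 3 and 4, together with (11), give the first assertion.

If $\operatorname{err}(\omega^*)<\kappa/2$, then $G^*$ is $\kappa$-correct. Markov's inequality gives the second assertion. □

**Proof of Proposition 2:** It suffices to take $K=3$ and $\lambda=1/2$. We construct $P_0$ and a finite family $(P_M)$ in $\mathcal P$ with two properties:

(a) no graph is $\kappa$-correct both for $P_0$ and for some $P_M$;

(b) the uniform mixture of the $P_M^n$ has $\chi^2$-divergence at most $1/4$ from $P_0^n$.

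By (b), the total variation distance is at most $1/4$, and the first assertion follows from (a). The second follows by applying step 3 of the algorithm to $\bar\omega$. It is enough to check (b) for the underlying variables from which the data are built.

In both constructions, $B$ is Bernoulli with mean $\pi$, $L=\pi^{-1/q}$ and $\nu=L^2\pi$. Given $\pi_0\le1$ and $a>0$, put $a'=\min(1,a)$ and choose
$$(\pi,\eta)=\begin{cases}(\pi_0,\ \sqrt{a'}/2)&\text{if }q\ge4,\\(a'\pi_0,\ 1/2)&\text{if }q<4.\end{cases}$$
Then
$$\eta^2\pi\le a\pi_0,\qquad\nu\le\pi_0^{1-2/q},\qquad\eta\nu=\tfrac12(a')^\beta\pi_0^{1-2/q}.\tag{14}$$

*The case $m\le2$.* Under $P_0$, let $X_l=Z_l+LBZ'_l$, with independent signs $Z_l,Z'_l$. For $1\le M\le N=\lfloor p/2\rfloor$, let $P_M$ have density $1+\eta BZ'_{2M-1}Z'_{2M}$ with respect to $P_0$. All these laws belong to $\mathcal P$.

The graph of $P_0$ is empty. That of $P_M$ has one edge, of strength $\eta\nu/(1+\nu)\ge\eta\nu/2$. The $\chi^2$-divergence is $((1+\eta^2\pi)^n-1)/N$. Take $\pi_0=1$ and $a=n^{-1}\log(1+N/4)$. By (14), property (b) holds and the edge has strength at least $c\min(1,\varepsilon_n)$.

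*The case $m\ge3$: construction.* We use indicators of affine subspaces, following the use of subspaces by Błasiok *et al.* (2019). Put
$$d=\lfloor\min(q,\log_2(m+1))\rfloor\ge2,\qquad b=\lfloor\log_2(p/k)\rfloor\ge1,\qquad R=\Big\lfloor\frac m{2^d-1}\Big\rfloor,$$
and $\pi_0=(2R)^{-q/(q-2)}$. Then $R(2^d-1)\ge m/2$ and $\nu\le1/(2R)$.

Under $P_0$, all the following ingredients are independent. Let $Y$ and $Z_0$ be signs. Let $y$ be uniform on $\mathbb F_2^d$, and $z$ uniform on $\{z\in\mathbb F_2^b:z_b=1\}$. Assign $R$ vertices from $\{3,\dots,p\}$ to each function
$$\chi_{\alpha,\gamma}=(-1)^{\alpha\cdot y+\gamma\cdot z},\qquad0\ne\alpha\in\mathbb F_2^d,\quad\gamma\in\mathbb F_2^b .$$
Write $\chi_l$ for the function of vertex $l$. Since $2^bk\le p$, at least $m-R(2^d-1)$ vertices of $\{3,\dots,p\}$ remain unassigned.

The assigned vertices form groups of size $2R$, obtained by ignoring the last bit of $\gamma$. Functions from different groups are orthogonal. Within a group, their Gram matrix is $ss^T$ for a sign vector $s$.

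For each group, take a centered vector $W$ with entries in $[-1,1]$ and covariance $I-\nu ss^T$. To obtain one, multiply a uniformly random balanced sign vector coordinatewise by $\sqrt{1-1/(2R)}\,s$. This has covariance $I-ss^T/(2R)$. Use it with probability $2R\nu$, and independent signs otherwise.

Put $N_l=W_l+LBZ_0\chi_l$ at assigned vertices, and let $N_l$ be an independent sign at unassigned ones. Then $\operatorname{Cov}(N)=I$. Set
$$X_1=Y+Z_1,\qquad X_2=Y+Z_2,\qquad X_l=Y/\sqrt m+N_l\quad(l\ge3).$$
Here $(Z_1,Z_2)$ is a pair of symmetric signs with correlation $-\varrho$, where $\varrho\in[0,1/2]$ is chosen below.

For $M\in\mathbb F_2^{d\times b}$, let $P_M$ have density $1-\eta B\psi_M$ with respect to $P_0$, where
$$\psi_M=1\{y=Mz\}-2^{-d}=2^{-d}\sum_{\alpha\ne0}\chi_{\alpha,M^T\alpha}.$$
The law of $B$ is unchanged, so (A1) holds with $K=3$. The variables remain centered and the density is at least $1/2$, so $\operatorname{Cov}(N)\succeq I/2$. Thus $\Sigma\succeq I/2$ under all these laws.

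*Property (a).* Let $S_M$ consist of the vertices assigned to the functions $\chi_{\alpha,M^T\alpha}$, filled up to size $m$ with unassigned vertices. We have $\mathbb E_0\psi_M^3=2^{-d}(1-2^{-d})(1-2^{1-d})$. Consequently
$$\operatorname{Var}_M\Big(\sum_{l\in S_M}N_l\Big)=m-\eta\nu R^24^d\,\mathbb E_0\psi_M^3\le m(1-t),\qquad t=\eta\nu R/4 .$$

Let $\varrho$ be the residual variance of $Y$ on $\mathbf X_{S_M}$ under $P_M$. It does not depend on $M$, because the density and these variables involve $(y,z)$ only through $y+Mz$. The predictor $(2\sqrt m)^{-1}\sum_{l\in S_M}X_l$ shows that $\varrho\le1/2-t/4$.

The partial covariance of $X_1,X_2$ given $\mathbf X_S$ equals the residual variance of $Y$ minus $\varrho$. Hence $\phi_{12}=0$ under every $P_M$. Under $P_0$, this residual variance is $1/(1+|S|/m)\ge1/2$ for all $|S|\le m$. The partial variances are at most 2, so under $P_0$,
$$\phi_{12}\ge t/8=(a')^\beta/128 .\tag{15}$$

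*Property (b).* Take $a=c_0db2^d/(n\pi_0)$, with a small absolute constant $c_0$. For independent uniform $M,M'$, the $\chi^2$-divergence is the average of
$$(1+\eta^2\pi\,\mathbb E_0\psi_M\psi_{M'})^n-1,\qquad\text{where}\quad\mathbb E_0\psi_M\psi_{M'}=2^{-d}\big(\mathbb P[(M-M')z=0]-2^{-d}\big).$$
Let $r$ be the rank of $M-M'$. The probability on the right is $0$ or $2^{-r}$, and it is $0$ if $r=b$. Terms with $r=\min(d,b)$ are therefore nonpositive.

For smaller $r$, put $x_r=(d-r)(b-r)$. These are distinct positive integers, and
$$db\,2^{-r}\le(r+1)^22^{-r}x_r\le3x_r .$$
There are at most $4\cdot2^{r(d-r)}$ subspaces of $\mathbb F_2^d$ of dimension $d-r$. Each lies in the left kernel of $M-M'$ with probability $2^{-(d-r)b}$. So rank $r$ has probability at most $4\cdot2^{-x_r}$. By (14), the divergence is at most
$$4\sum_{x\ge1}2^{-x}(e^{3c_0x}-1),$$
which is at most $1/4$ for small $c_0$.

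It remains to compare (15) with $\varepsilon_n$. We have $d\ge c\bar q$, $b\ge ch$ and $2R\ge k/(3\cdot2^d)$. Since $\beta q/(q-2)\le1$ and $d\le q$,
$$a^\beta\ge c\,\varepsilon_n\,2^{-2d\beta/(q-2)}\ge c\,\varepsilon_n/4 .$$
Thus (a) holds with $\kappa=c'\min(1,\varepsilon_n)$. □

**Proof of Proposition 3:** Constants may now depend on $q$. If $\varepsilon_n>1$, the upper bound is trivial and the lower bound follows from Proposition 2. Assume $\varepsilon_n\le1$.

*Upper bound.* Use the normalization of Lemmas 3 and 4. Let $\mathbf X'$ be the data clipped at $\tau'=n^{1/q}\ge\tau$. For $v\in T$, expanding the squares around $\mathbf X'$ gives
$$|\langle v,\mathbf X\rangle^2-\langle v,\tilde{\mathbf X}\rangle^2|\le\langle v,\mathbf X-\mathbf X'\rangle^2+2\tau'\sum_j|v_j||X_j-\tilde X_j|.$$
Put $U_j=P_n(|X_j|1\{|X_j|>\tau\})$ and $V_j=P_n(X_j^21\{|X_j|>\tau'\})$. The Cauchy–Schwarz and power mean inequalities, with (10), yield
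$$\Delta(\mathbf X)\le\Delta(\tilde{\mathbf X})+\Big(\frac1{2k}\sum_jV_j^{q/2}\Big)^{2/q}+2\tau'\Big(\frac1{2k}\sum_jU_j^q\Big)^{1/q}.$$

For independent nonnegative $Y_r$ and $t\ge1$, the inequality of Rosenthal (1970) states that
$$\mathbb E\Big(\sum_rY_r\Big)^t\le C_t\Big[\Big(\sum_r\mathbb EY_r\Big)^t+\sum_r\mathbb EY_r^t\Big].$$
It gives $(\mathbb EV_j^{q/2})^{2/q}\le Cn^{2/q-1}$ and $(\mathbb EU_j^q)^{1/q}\le Chn^{1/q-1}$. The two additional terms therefore have total expectation at most
$$Cn^{2/q-1}\big[(p/k)^{2/q}+h(p/k)^{1/q}\big]\le C'\zeta_n/k .$$
Lemmas 3 and 4 complete the upper bound.

*Lower bound.* Take $N=\lfloor p/k\rfloor\ge2$ independent blocks as in Example 1, and independent signs for the remaining variables. Choose
$$\pi=\frac1{nN},\qquad t=\min\Big(1,\frac{m(nN)^{2/q}}n\Big),\qquad L=\sqrt{nt/m}.$$
Then $L^q\pi\le1$, the law belongs to $\mathcal P$, and $t\ge\min(1,\zeta_n)/6$. Each block has covariance $\Sigma(t/N)$.

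With probability at least $1/e$, exactly one of the $nN$ Bernoulli variables equals 1. Condition on this event and on its position. Let $\hat\Sigma$ be the sample covariance of the affected block, and $\hat\Sigma^0$ its sample covariance without the term $LBZ_0$. That term adds a vector of length $\sqrt{nt}$ to one observation, while the other terms give coordinates bounded by 2. Expanding the sample covariance gives
$$\|\hat\Sigma-\Sigma(t)\|_{\rm op}\le\|\hat\Sigma^0-\Sigma(0)\|_{\rm op}+9\sqrt{k/n}.$$

Without that term, the block is the image of $k+1$ independent signs under a matrix of norm 2. The covariance bound for sub-Gaussian vectors (Vershynin, 2018, Theorem 4.7.1) gives $\mathbb E\|\hat\Sigma^0-\Sigma(0)\|_{\rm op}\le C\sqrt{k/n}$ for $k\le n$; centering contributes at most $2k/n$. Moreover, $\sqrt{k/n}\le\varepsilon_n\le1$.

By (1), $\omega(t)-\omega(t/N)\ge t/50$. The second part of Lemma 3 now shows that
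$$\sup_{\mathcal P}\mathbb E\operatorname{err}(\hat\omega)\ge e^{-1}(t/50-C\varepsilon_n).$$
By Proposition 2, the left side is also at least $c\varepsilon_n$. A suitable convex combination of these two bounds is at least $c'(t+\varepsilon_n)$. □
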